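# On Sharp Bandwidth and Smoothness Conditions for the Plug-in Estimator in Average Derivative Quantile Regression

Claude

*Autonomous unpublished manuscript*

The weighted average gradient of a conditional quantile function of $d$ covariates can be estimated by averaging the slopes of local polynomial quantile fits. Chaudhuri, Doksum and Samarov (1997) proved that this plug-in estimator is asymptotically linear if the quantile function has smoothness $p_4>3+3d/2$ and the bandwidth $n^{-\kappa}$ satisfies $1/(2p_4-2)<\kappa<1/(3d+4)$. We replace these conditions by sharp ones. Suppose that the design density, the weight and the error density at zero have smoothness $1+\gamma$, and that the error density is Lipschitz near zero. Let $p_4>2$ and $0<\gamma\le\max(1,p_4-2)$, let the fits have degree $k\ge2$, and put $\sigma=\min(p_4+\gamma,2\lceil k/2\rceil)$. For $\kappa\in(0,1/d)$ other than $1/(2\sigma)$, the linear expansion holds throughout this class if and only if $1/(2\sigma)<\kappa<1/\max(2d,d+4)$. A suitable exponent exists if and only if $\sigma>\max(d,2+d/2)$. The bound $1/(d+4)$ is caused by the averaged Bahadur remainders, which have a nondegenerate normal limit independent of the linear term. When the error density is sufficiently smooth in its own argument, a jackknife removes the bound $1/(2d)$. For the estimator based on integration by parts, the sufficient smoothness is lowered from $3+2d$ to $\max(d,3/2)$.

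AMS 2020 *subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Average derivative, Bahadur–Kiefer remainder, jackknife, local polynomial, nonlinearity bias, regression quantile, small bandwidth asymptotics.

## 1. Introduction.

Let $Y$ be a response, $X$ a vector of $d$ covariates with density $f$, and $\theta(x)$ the conditional $\alpha$th quantile of $Y$ given $X=x$, where $0<\alpha<1$. The gradient of $\theta$ shows how a chosen part of the response distribution reacts to the covariates, but it is hard to estimate pointwise. Chaudhuri, Doksum and Samarov (1997), henceforth CDS, proposed the summary

$$\beta=\int \nabla\theta(x)\,w(x)f(x)\,dx,$$

where $w$ is a known weight. In transformation and single index models, $\beta$ is proportional to the vector of regression parameters.

CDS introduced a plug-in estimator $\hat\beta_1$ and an estimator $\hat\beta_2$ based on integration by parts. Both use local polynomial quantile fits with a bandwidth $\delta\asymp n^{-\kappa}$. Put $\epsilon=Y-\theta(X)$, and let $g_0(x)$ be the conditional density of $\epsilon$ at zero. Their main theorem gives, for either estimator,

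$$\hat\beta-\beta=\frac1n\sum_{i=1}^n IF_i+o_p(n^{-1/2}),\tag{1.1}$$

where

$$IF_i=w(X_i)\nabla\theta(X_i)-\beta-(\alpha-1\{\epsilon_i\le0\})\frac{\nabla(wf)(X_i)}{f(X_i)g_0(X_i)}.$$

For $\hat\beta_1$ it requires $\kappa<1/(3d+4)$ and more than $3+3d/2$ derivatives of $\theta$. We ask what this estimator really needs.

**1.1. Averaging the Bahadur remainder.** A window holds of the order of $N=n\delta^d$ observations. The Bahadur remainder of a local slope is then of order $N^{-3/4}/\delta$, up to logarithms. Asking this to be $o(n^{-1/2})$ gives $\kappa<1/(3d+4)$. Since the order $N^{-3/4}$ cannot be improved for a single fit (Kiefer, 1967), one has to study the *average* of the remainders.

Under the conditions of Section 2, this average has two parts. The first is its mean. Its leading term is of order $1/N$, rather than $1/(N\delta)$, because of a cancellation by symmetry. This accounts for the restriction $\kappa<1/(2d)$.

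The second is a fluctuation of exact order $n^{-3/4}\delta^{-(d+4)/4}$. The linear terms of overlapping windows nearly cancel, since a derivative kernel integrates to zero, but the remainders do not. We find the limit law of this fluctuation. It accounts for the restriction $\kappa<1/(d+4)$.

The smoothing bias is also smaller than its pointwise bound, because the smoothness of $\theta$ and that of the other functions add up after integration. Table 1 shows the combined effect.

**Table 1.** The number that the smoothness of $\theta$ has to exceed, when $f$, $w$ and $g_0$ have smoothness two and the degree of the fits is large enough. The last row assumes further smoothness of the error density in its own argument.

| $d$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $\hat\beta_1$, theorem of CDS | 6 | 7.5 | 9 | 12 | 18 |
| $\hat\beta_1$, Theorem 2.2 | 2 | 2.5 | 3 | 5 | 9 |
| Jackknife, Theorem 2.3 | 2 | 2.5 | 3 | 4 | 6 |

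**1.2. Related work.** Kong, Linton and Xia (2010) and Guerre and Sabbah (2012) extended the uniform Bahadur representation for local polynomials. Other estimators of average quantile derivatives have been studied by Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019), who use series, by Chen, Pouzo and Powell (2019), who use penalized sieves, and by Lee (2022), who inverts a kernel distribution function. These papers give sufficient conditions. To our knowledge, neither necessary conditions for $\hat\beta_1$ nor its second normal component have been obtained before.

The closest results concern mean regression. Cattaneo, Crump and Jansson (2013) found a nonlinearity bias of order $1/N$ in a kernel average derivative estimator, showed that their bandwidth conditions are sometimes necessary, and proposed a jackknife. In the small bandwidth theory of Cattaneo, Crump and Jansson (2014), a degenerate U-statistic appears at $\kappa=1/(d+2)$. That term is present here too, but the averaged Bahadur remainder always dominates it.

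Several ideas in the proofs come from earlier work. Mammen, Van Keilegom and Yu (2019) combined local dependence with moment expansions for local constant quantile fits, in a testing problem. The limit law of the remainder of a single fit is due to Kiefer (1967); see Knight (2002) for regression. We start from the exact density of Koenker and Bassett (1978). Like Portnoy (2012) we apply the Cauchy–Binet identity to it, and like De Angelis, Hall and Young (1993) we treat the lattice effect of the intercept separately.

The bias of parametric regression quantiles is studied by Franguridi, Gafarov and Wüthrich (2021). For panel quantile regression and its jackknife, see Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026). Our jackknife is of the split-sample type used by Dhaene and Jochmans (2015). The convolution argument for the smoothing bias follows Giné and Nickl (2008).

Section 2 states the results, Section 3 discusses them, and Section 4 proves them.

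## 2. Estimation and main results.

The data $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$. Let $\mathcal C=[-1,1]^d$. Integrals in the variables $s$ and $t$ are over $\mathcal C$. Let $b(t)$ be the vector of the $q=\binom{d+k}{k}$ monomials of degree at most $k$, the first being $1$. Let $\iota=(1,0,\dots,0)^\top$, and let $J$ be the $d\times q$ matrix that selects the linear coefficients.

With $\rho_\alpha(u)=|u|+(2\alpha-1)u$, let $\hat c_i$ be a measurable minimizer of

$$\sum_{j\ne i,\ X_j\in X_i+\delta\mathcal C}\rho_\alpha\{Y_j-b((X_j-X_i)/\delta)^\top c\}.$$

The estimators of CDS are

$$\hat\beta_1=\frac1{n\delta}\sum_i w(X_i)J\hat c_i,\qquad \hat\beta_2=-\frac1n\sum_i \iota^\top\hat c_i\Big\{\nabla w(X_i)+w(X_i)\frac{\nabla\hat f_i}{\hat f_i}\Big\}.$$

Here, for kernels $W$ and $W^{(1)}$ and a second bandwidth $h$,

$$\hat f_i=\frac1{(n-1)h^d}\sum_{j\ne i}W\Big(\frac{X_j-X_i}h\Big),\qquad \nabla\hat f_i=\frac1{(n-1)h^{d+1}}\sum_{j\ne i}W^{(1)}\Big(\frac{X_j-X_i}h\Big).$$

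A ratio with zero denominator is taken to be zero.

**2.1. Conditions and notation.** Fix a bounded open convex set $V\subset R^d$. If $l<r\le l+1$ for an integer $l\ge0$, then $H_r(V)$ is the space of functions whose derivatives of order $l$ are Hölder continuous with exponent $r-l$.

*Condition 1.* $f$ is positive on $V$ and belongs to $H_{p_1}(V)$.

*Condition 2.* $w\in H_{p_2}(V)$ is not identically zero and has compact support in $V$.

*Condition 3.* Given $X=x$, the error has distribution function $F(e|x)$ and density $g(e|x)$. The function $g_0=g(0|\cdot)$ is positive on $V$ and belongs to $H_{p_3}(V)$. On some interval $[-e_0,e_0]$, $g(\cdot|x)$ is Lipschitz, uniformly in $x\in V$.

*Condition 4.* $\theta\in H_{p_4}(V)$.

CDS assume that $g(e|\cdot)$ is smooth for all small $e$ and that $\partial g/\partial e$ is continuous. With continuity understood jointly in $(e,x)$, this implies Condition 3 after $V$ is shrunk.

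For $\hat\beta_1$ we assume

$$p_1=p_2=p_3=1+\gamma,\qquad p_4>2,\qquad 0<\gamma\le\max(1,p_4-2),\qquad k\ge2.\tag{2.1}$$

This covers all the indices allowed by CDS. With $\alpha$, $V$ and $w$ fixed, let $\mathcal P$ be the class of laws that satisfy Conditions 1–4 with these indices. All limits are taken under a fixed law. Put

$$p=\min(p_4,k+1),\qquad k^*=2\lceil k/2\rceil,\qquad \sigma=\min(p_4+\gamma,k^*),$$

$$N=n\delta^d,\qquad a_n=n^{-1/2}N^{-1/4}\delta^{-1},\qquad \omega=fg_0,\qquad \Sigma=Var(IF_1).$$

The symbol $\tilde O$ denotes an order bound up to a power of $\log n$.

Let $Q=\int bb^\top dt$, $K(t)=JQ^{-1}b(t)$ and $\Lambda(s,t)=b(s)^\top Q^{-1}b(t)$. The component $K_l$ is odd in $t_l$ and even in the other coordinates, and $\Lambda(t,t)$ is even in every coordinate. We have $\int K(t)P(t)\,dt=\nabla P(0)$ for polynomials $P$ of degree at most $k$ and hence, by oddness, of degree at most $k^*$. Finally, define $\Lambda_t\in L_2(R^d)$ by $\Lambda_t(u)=\Lambda(t,t+u)1\{t+u\in\mathcal C\}$, and put

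$$\Omega=-\Big\{\frac{\alpha(1-\alpha)}{2\pi}\Big\}^{1/2}\int\frac{w^2f^{1/2}}{g_0^2}\,dx\ \iint K(t)K(s)^\top\|\Lambda_t-\Lambda_s\|_2\,ds\,dt.$$

**2.2. Asymptotic behavior of the plug-in estimator.** The first theorem covers every exponent for which the number of points in a window grows.

**THEOREM 2.1.** *Assume Conditions 1–4 and (2.1), and let $\delta\asymp n^{-\kappa}$ with $0<\kappa<1/d$. Then*

$$\hat\beta_1-\beta=\frac1n\sum_{i=1}^nIF_i+a_nU_n+B_{1n}+B_{2n}+o_p(n^{-1/2}+a_n),\tag{2.2}$$

*where $B_{1n}$ and $B_{2n}$ are nonrandom and the following statements hold.*

*(a) The vectors $n^{-1/2}\sum IF_i$ and $U_n$ converge jointly in law to independent $N(0,\Sigma)$ and $N(0,\Omega)$ vectors. The matrix $\Omega$ is positive definite.*

*(b) $B_{1n}=O(\delta^{\sigma'})$ for every $\sigma'<\sigma$.*

*(c) For a bounded sequence $B_n^*$,*

$$B_{2n}=B_n^*/N+\tilde O(N^{-3/2}\delta^{-1})+O(N^{-1/2}\delta^{p-1}).\tag{2.3}$$

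*If $g_1(x)=\partial g(e|x)/\partial e\,|_{e=0}$ exists for all $x\in V$, then $B_n^*$ converges to*

$$B=\int\frac1\omega\Big[\big(\tfrac12-\alpha\big)A-\frac{\alpha(1-\alpha)g_1}{2g_0^2}\big(A+L_3\,wf\,\nabla\log g_0\big)\Big]dx.$$

*Here $A=(L_2+L_3)wf\,\nabla\log\omega-L_1\nabla(wf)$, $L_1=\int t_1K_1(t)\Lambda(t,t)\,dt$, and*

$$L_2=\iint(t_1-s_1)K_1(s)\Lambda(s,t)\Lambda(t,t)\,ds\,dt,\qquad L_3=\iint(t_1-s_1)K_1(t)\Lambda(s,t)^2\,ds\,dt.$$

**THEOREM 2.2.** *Assume Condition 2 and (2.1). Let $\delta\asymp n^{-\kappa}$ with $0<\kappa<1/d$, and put $\kappa_0=1/\max(2d,d+4)$.*

*(a) If $1/(2\sigma)<\kappa<\kappa_0$, then $\hat\beta_1$ satisfies (1.1) for every law in $\mathcal P$.*

*(b) If $\kappa\ge1/(d+4)$, then (1.1) fails for every law in $\mathcal P$.*

*(c) If $\kappa\ge1/(2d)$ or $\kappa<1/(2\sigma)$, then (1.1) fails for some law in $\mathcal P$.*

*Consequently, some $\kappa\in(0,1/d)$ gives (1.1) throughout $\mathcal P$ if and only if $\sigma>\max(d,2+d/2)$.*

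REMARK 2.1. The counterexamples also satisfy the stronger version of Condition 3 used by CDS, with one exception. At $\kappa=1/(2d)$ with $d\ge5$, we use an error density that is only Lipschitz. At that exponent, if $\sigma>d$ and $g_1$ exists, (2.2) and (4.10) below show that (1.1) holds exactly when $B=0$.

**2.3. A jackknife, and the estimator by parts.** For $d\ge5$ the bias restriction $\kappa<1/(2d)$ is the binding one. It can be removed as follows. Put $\nu=\lceil(d+2)/4\rceil$. For $l=1,\dots,\nu+1$, split the sample into $l$ blocks whose sizes differ by at most one. Compute $\hat\beta_1$ on each block, always with the same $\delta$. Let $\bar\beta_l$ be the average of the results, weighted by block size. Define $\hat\beta_J=\sum_l\pi_l\bar\beta_l$, where the $\pi_l$ solve the Vandermonde system

$$\sum_l\pi_l=1,\qquad \sum_l\pi_l\,l^{j/2}=0\quad(1\le j\le\nu).$$

**THEOREM 2.3.** *Assume Conditions 1–4 and (2.1). Suppose that the functions $g(\cdot|x)$, $x\in V$, form a bounded set in $H_\nu((-e_0,e_0))$. If $\delta\asymp n^{-\kappa}$ with $1/(2\sigma)<\kappa<1/(d+4)$, then $\hat\beta_J$ satisfies (1.1). Such a $\kappa$ exists whenever $\sigma>2+d/2$.*

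For $\hat\beta_2$ we need a condition on the kernels.

*Condition 5.* $W$ and $W^{(1)}$ are bounded and vanish outside $\mathcal C$. For every polynomial $P$ of degree at most $k'$, $\int WP=P(0)$ and $\int W^{(1)}P=\nabla P(0)$.

**THEOREM 2.4.** *Assume Conditions 1–5 with $p_1=p_2=p_4$, $p_3>0$ and $k'\ge p_4-1$. Let $\delta\asymp n^{-\kappa}$ and $h\asymp n^{-\tau}$, where*

$$\frac1{2p}<\kappa<\frac1{2d},\qquad \frac1{2\min(2p_4-1,k')}<\tau<\frac1{2d+2}.\tag{2.4}$$

*Then $\hat\beta_2$ satisfies (1.1). For large $k$ and $k'$, both ranges are nonempty when $p_4>\max(d,3/2)$.*

CDS require $p_4>3+2d$, $\kappa<1/(3d)$ and $\tau\le1/(4d+4)$ for this estimator.

## 3. Discussion.

*Efficiency.* CDS identify $IF$ as the efficient influence function; see also Newey and Stoker (1993). Theorem 2.1 shows how efficiency is lost as the bandwidth shrinks. Under its assumptions, suppose that $d\le3$, $\sigma>2+d/2$ and $n\delta^{d+4}\to c\in(0,\infty)$. Both biases are then $o(n^{-1/2})$, by (4.10) below, and

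$$n^{1/2}(\hat\beta_1-\beta)\to N(0,\Sigma+c^{-1/2}\Omega)\quad\text{in law}.$$

Intervals based on $\Sigma$ alone therefore undercover. If $1/(d+4)<\kappa<1/d$, then in any dimension $\hat\beta_1$ is not $n^{1/2}$-consistent at any law in $\mathcal P$.

*Choosing the bandwidth and the degree.* The order $n^{-1/(d+4)}$ is the familiar one for estimating a twice differentiable function. By Theorem 2.2(b), it is already too small for (1.1).

EXAMPLE 3.1. Take $d=3$, as in the housing data analyzed by CDS, and $\gamma=1$. Their theorem requires $p_4>7.5$ and degree at least seven, which means 120 coefficients in each window. By Theorem 2.2, local cubics with 20 coefficients suffice once $p_4>2.5$. If $p_4\ge3$, every $\kappa\in(1/8,1/7)$ works. Local quadratics have $\sigma=2$, so no exponent in $(0,1/3)$ makes them valid throughout $\mathcal P$.

*Scope and further work.* The necessity statements concern the estimator $\hat\beta_1$ and are not lower bounds for all estimators. Theorem 2.2 leaves open the single exponent $\kappa=1/(2\sigma)$ when it lies below $\kappa_0$, which does not affect the smoothness threshold. The cases $p_4\le2$ and $k=1$ are outside (2.1). Theorems 2.3 and 2.4 give sufficient conditions only. Standard errors that include $\Omega$, and their behavior in finite samples, deserve study.

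## 4. Proofs.

We begin with four lemmas. The first three require only Conditions 1–4 with positive indices, $k\ge1$ and $0<\kappa<1/d$.

Throughout, $n$ is large and $V_0\subset V$ is a compact neighborhood of $\operatorname{supp}(w)$. An event is *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$. For a random quantity, an $\tilde O$ bound is meant to hold on an overwhelming event. Bounds are uniform in $x\in\operatorname{supp}(w)$. Any positive power of $\delta$ or $1/N$ absorbs powers of $\log n$.

The variables $\psi_j=\alpha-1\{\epsilon_j\le0\}$ are centered, independent, and independent of the covariates. Let $\mathcal F$ be the $\sigma$-field generated by all the $X_j$ and $\psi_j$. Put

$$\zeta_j(z)=1\{\epsilon_j\le z\}-P(\epsilon_j\le z\mid X_j,\psi_j).$$

Then $\zeta_j(0)=0$, and

$$1\{\epsilon_j\le z\}-\alpha=-\psi_j+D_j(z)+\zeta_j(z).\tag{4.1}$$

Here $D_j(z)$ equals $F(z|X_j)-\alpha$ multiplied by $1\{\epsilon_j>0\}/(1-\alpha)$ if $z>0$, and by $1\{\epsilon_j\le0\}/\alpha$ if $z\le0$. In particular, $E\{D_j(z)|X_j\}=F(z|X_j)-\alpha$.

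Define the population coefficient $c^*(x)$, with $r_x(t)=b(t)^\top c^*(x)-\theta(x+\delta t)$, by

$$\int b(t)\{F(r_x(t)\,|\,x+\delta t)-\alpha\}f(x+\delta t)\,dt=0.\tag{4.2}$$

As a function of the coefficient, the left side is the gradient of a convex function. It is $O(\delta^p)$ at the Taylor coefficients of $\theta(x+\delta\,\cdot)$, and its Jacobian is uniformly positive definite on a fixed ball about them. Hence $c^*(x)$ exists, is unique and lies within $O(\delta^p)$ of those coefficients. Thus $r_x=O(\delta^p)$.

Consider a fit at $x$ from $n-1$ observations. Write $t_j=(X_j-x)/\delta$ and $b_j=b(t_j)1\{t_j\in\mathcal C\}$. Put

$$\Delta=\hat c-c^*(x),\qquad \varrho_n=N^{-1/2}\log n,\qquad \bar\Delta=\Delta1\{|\Delta|\le\varrho_n\},$$

$$G=G(x)=\int b(t)b(t)^\top\omega(x+\delta t)\,dt,\qquad \Delta^0=G^{-1}N^{-1}\sum_jb_j\psi_j.$$

For the leave-one-out fit at $X_i$ we add a subscript $i$, as in $b_{ij}$, $G_i$ and $\Delta_i$.

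**LEMMA 4.1.** *Let $R_i$ be a function of $O_i=(X_i,Y_i)$ and of the set of other observations with $|X_j-X_i|_\infty\le2\delta$, the function being the same for all $i$. Suppose that $R_i=0$ unless $X_i\in V_0$, that $|R_i|\le n^C$, and that $R_1=\tilde O(u_n)$ with $u_n\ge n^{-C}$. Then $Var(n^{-1}\sum R_i)=\tilde O(u_n^2\delta^d)$.*

*Proof.* After a truncation with negligible effect, we may assume $|R_i|\le u=\tilde O(u_n)$.

Fix $x,x'\in V_0$ with $|x-x'|_\infty>4\delta$. For $j\ge3$, let $A_j$ equal $O_j$ if $|X_j-x|_\infty\le2\delta$, and a dummy symbol otherwise. Define $A_j'$ in the same way from $x'$. Any functions $\phi(A_j)$ and $\phi'(A'_j)$ can be shifted to vanish at the dummy symbol. Their product is then zero, so the Cauchy–Schwarz inequality gives

$$|Cov(\phi,\phi')|=|E\phi|\,|E\phi'|\le C\delta^d(Var\,\phi\ Var\,\phi')^{1/2}.$$

For independent pairs, the maximal correlation between the two sequences equals the largest maximal correlation within a pair (Witsenhausen, 1975). Hence, on the event $|X_1-X_2|_\infty>4\delta$,

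$$E(R_1R_2|O_1,O_2)=\bar R(O_1)\bar R(O_2)+O(u^2\delta^d),$$

where $\bar R(O_1)$ is the conditional mean of $R_1$ computed with $O_2$ deleted.

The event $\{X_1\in V_0,\ |X_1-X_2|_\infty\le4\delta\}$ has probability $O(\delta^d)$. Therefore $ER_1R_2=(E\bar R)^2+O(u^2\delta^d)$ and $ER_1=E\bar R+O(u\delta^d)$. Since $1/n\le\delta^d$, the lemma follows. ∎

**LEMMA 4.2.** *On an overwhelming event, $\Delta=\bar\Delta$. Moreover, $\Delta-\Delta^0=\tilde O(N^{-3/4}+N^{-1/2}\delta^{p/2})$, and*

$$R:=\bar\Delta-\Delta^0+G^{-1}N^{-1}\sum_jb_j\zeta_j(b_j^\top\Delta^0)=\tilde O(N^{-7/8}+N^{-1/2}\delta^{p/2}).\tag{4.3}$$

*Proof.* Write $r_j=r_x(t_j)$ for points in the window. Up to a positive factor,

$$\bar S(c)=N^{-1}\sum_jb_j(1\{\epsilon_j\le r_j+b_j^\top c\}-\alpha)$$

is a subgradient of the objective function at $c^*+c$.

Let $|c|,|c'|\le\varrho_n$. The vectors $b_j\{\zeta_j(r_j+b_j^\top c)-\zeta_j(b_j^\top c')\}$ are independent, bounded and centered, with variances $O\{\delta^d(\delta^p+|c-c'|)\}$. The vectors $b_jD_j(r_j+b_j^\top c)$ are $O(\varrho_n+\delta^p)$ and vanish outside the window. By (4.2), their mean is $\delta^d\{Gc+O(\varrho_n^2+\varrho_n\delta^p)\}$. Bernstein's inequality and (4.1) now give

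$$\bar S(c)=G(c-\Delta^0)+N^{-1}\sum_jb_j\zeta_j(b_j^\top c')+\tilde O\{N^{-1/2}(\delta^p+|c-c'|)^{1/2}+N^{-1}\}.\tag{4.4}$$

A union bound makes (4.4) uniform on a grid of mesh $1/n$. Moving to the nearest grid point changes an indicator only if $\epsilon_j$ is within $C/n$ of its threshold at that grid point. The number of such $j$ is $\tilde O(1)$, simultaneously over the grid, and all other terms are Lipschitz. So (4.4) holds uniformly in $c$ and $c'$.

Bernstein's inequality also gives $|\Delta^0|\le N^{-1/2}(\log n)^{3/4}$ on an overwhelming event. Taking $c'=0$ in (4.4), we get $c^\top\bar S(c)>0$ whenever $|c|=\varrho_n$. By convexity, $|\Delta|\le\varrho_n$.

Almost surely at most $q$ residuals vanish, so $\bar S(\Delta)=O(1/N)$. The choice $(c,c')=(\Delta,0)$ gives the stated bound on $\Delta-\Delta^0$, which is $\tilde O(N^{-3/4}+\delta^p)$. The choice $(c,c')=(\Delta,\Delta^0)$ then gives (4.3). ∎

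The next lemma evaluates the mean of $\bar\Delta$. Condition on the number $m$ of points in the window. The pairs $(t_j,\epsilon_j-r_j)$ are then independent copies of a pair $(T,\epsilon^*)$. Here $T$ has density $f(x+\delta t)/\bar f$ on $\mathcal C$, where $\bar f=\int f(x+\delta t)\,dt$. Let $g_T$ be the conditional density of $\epsilon^*$, and write $b=b(T)$.

Let $\mu(c)$ and $\Xi(c)$ be the mean and covariance of $S(c)=b\,(1\{\epsilon^*\le b^\top c\}-\alpha)$. By (4.2), $\mu(0)=0$. Put

$$\Xi=\Xi(0),\qquad \Gamma=E\{g_T(0)bb^\top\},\qquad \lambda=E\{g_T(0)(b^\top\Gamma^{-1}b)\,b\}.$$

**LEMMA 4.3.** *The following hold uniformly for $m/N$ in a compact subset of $(0,\infty)$.*

*(a) If $Z_q$ is a standard normal vector in $R^q$, then*

$$E(\bar\Delta|m)=\Gamma^{-1}\big\{(\tfrac12-\alpha)\lambda/m-E\mu(m^{-1/2}\Gamma^{-1}\Xi^{1/2}Z_q)\big\}+\tilde O(N^{-3/2}).$$

*In particular, $E\bar\Delta=O(1/N)$.*

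*(b) Let $\nu\le q$ be a positive integer, and let the functions $g(\cdot|x)$ be bounded in $H_\nu((-e_0,e_0))$. Then*

$$E(\bar\Delta|m)=\sum_{j=1}^\nu C_j(x,\delta)m^{-j/2}+\tilde O(N^{-(\nu+1)/2}),$$

*where the $C_j$ are bounded and do not otherwise depend on $m$ or $n$.*

*Proof. Step 1: the exact density.* Label the points in the window $1,\dots,m$. The matrix $M=(b_1,\dots,b_q)$ is almost surely invertible. The coefficient $c$ that interpolates the first $q$ points is a minimizer if and only if

$$-\sum_{j>q}S_j(c)\in M[-\alpha,1-\alpha]^q.$$

It is the only minimizer if the left side is in the interior of this set (Koenker and Bassett, 1978).

Each coordinate of $M^{-1}b(t)$ is a nonconstant polynomial, since it takes both values $0$ and $1$. Its level sets are therefore null. By considering the finitely many sign patterns, we see that the boundary of the set is hit with probability zero, even after a fixed translation. It follows that $\Delta$ has density $\binom mq\Psi_c(0)$ at $c$, where

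$$\Psi_c(y)=E\Big[|\det M|\prod_{j\le q}g_{t_j}(b_j^\top c)\ 1\Big\{y-\sum_{j>q}S_j(c)\in M[-\alpha,1-\alpha]^q\Big\}\Big].$$

It also follows that $\Psi_c$ is continuous in $y$ when $|c|\le\varrho_n$, which we assume from now on.

Define $\chi(c,\xi)=Ee^{i\xi^\top S(c)}$, $\upsilon(z)=\int_{-\alpha}^{1-\alpha}e^{izu}du$ and

$$\mathcal D(c,\xi)=\det E\{g_T(b^\top c)\,\upsilon(\xi^\top b)\,bb^\top\}.$$

The Cauchy–Binet identity states that $E\{(\det M)^2\prod_{j\le q}\phi(t_j)\}=q!\det E\{\phi(T)bb^\top\}$ for bounded $\phi$. Hence $\Psi_c$ has Fourier transform $q!\,\chi^{m-q}\mathcal D$. Step 2 shows that this is integrable, so Fourier inversion applies at $y=0$.

On a fixed ball about zero, $\mu$ is a diffeomorphism with Jacobian determinant $\mathcal D(c,0)$. Thus, on the event $|\Delta|\le\varrho_n$, the vector $m^{1/2}\mu(\Delta)$ has density

$$p_m(u)=\frac{m!}{(m-q)!\,m^{q/2}(2\pi)^q}\int\chi(c,\xi)^{m-q}\frac{\mathcal D(c,\xi)}{\mathcal D(c,0)}\,d\xi,\qquad c=\mu^{-1}(u/\sqrt m).\tag{4.5}$$

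The range of $u$ lies between two balls about zero with radii of order $\log n$.

*Step 2: localization.* Write $\xi=(\xi_0,\xi')$, where $\xi_0$ corresponds to the intercept. The van der Corput estimate for polynomial phases (Stein and Wainger, 2001, Section 2) states that

$$\Big|\int e^{i\xi^\top b(t)}dt\Big|\le C(1+|\xi'|)^{-1/k}.$$

Let $\Pi$ be the law of the nonconstant coordinates of $b(T^\circ)$, with $T^\circ$ uniform on $\mathcal C$. By this estimate, the $kq$-fold convolution of $\Pi$ has a square integrable density. The same is then true, with a uniform bound, for every positive measure dominated by $C\Pi$.

Split $\chi$ according to the value of the indicator and apply Plancherel's theorem to the two parts. This gives $\int\sup_{\xi_0}|\chi|^{2kq}d\xi'\le C$. Also, since $q\ge2$ and $|\upsilon|\le1$, we have $|\mathcal D|\le C\int|\upsilon(\xi^\top b(t))|^2dt$. Therefore $\int|\mathcal D|\,d\xi_0\le C$ for every $\xi'$, and

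$$\int|\chi|^{2kq}|\mathcal D|\,d\xi\le C.\tag{4.6}$$

The law of $S(c)$ dominates a fixed positive multiple of the law of $b(T^\circ)(I-\alpha)$, where $I$ is an independent fair Bernoulli variable. The latter law has a nonsingular covariance. The modulus of its characteristic function is $2\pi$-periodic in $\xi_0$, tends to zero as $|\xi'|\to\infty$, and equals one only on $2\pi\mathbb Z\iota$. Hence

$$|\chi(c,\xi)|\le\exp[-C^{-1}\min\{1,\operatorname{dist}(\xi,2\pi\mathbb Z\iota)^2\}].$$

By this and (4.6), the region at distance more than $m^{-1/2}\log n$ from $2\pi\mathbb Z\iota$ contributes $O(n^{-a})$ to (4.5), for every $a$.

Within that distance of $2\pi j\iota$, $j\ne0$, we have $|\mathcal D|\le C(m^{-1/2}\log n/|j|)^q$, because $\upsilon(2\pi j)=0$. These balls together contribute $\tilde O(m^{-q/2})$ to (4.5). There remains the ball $\xi=\eta/\sqrt m$, $|\eta|\le\log n$.

*Step 3: expansion.* The Lipschitz property of $g$ gives $c=\Gamma^{-1}u/\sqrt m+\tilde O(1/m)$, and

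$$\Xi(c)=\Xi+(1-2\alpha)E\{g_T(0)(b^\top c)bb^\top\}+O(|c|^2),$$

$$\mathcal D(c,\xi)/\mathcal D(c,0)=1+i(\tfrac12-\alpha)\lambda^\top\xi+O(|\xi|^2+|c||\xi|).$$

The third cumulants of $S(c)$ are Lipschitz in $c$, and the leading part of $(m-q)\log\chi$ is $i\eta^\top u-\eta^\top\Xi\eta/2$. Let $\varphi$ be the $N(0,\Xi)$ density. Under integration in $\eta$, each factor $i\eta$ becomes a gradient of $\varphi$, so

$$p_m(u)=\varphi+\frac{\frac12-\alpha}{\sqrt m}\Big[E\{g_T(0)(b^\top\Gamma^{-1}u)(b^\top\nabla)^2\varphi\}+\lambda^\top\nabla\varphi\Big]+\frac{\mathcal T\varphi}{\sqrt m}+\tilde O(1/m).$$

Here $\mathcal T$ is a combination of third order derivatives with bounded constant coefficients.

Multiply by $u$ and integrate. The Gaussian terms can be integrated over all of $R^q$ with negligible error. By parts, the two terms in brackets give $2\lambda$ and $-\lambda$, while $\varphi$ and $\mathcal T\varphi$ give zero. Hence

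$$E\{\mu(\bar\Delta)|m\}=(\tfrac12-\alpha)\lambda/m+\tilde O(m^{-3/2}).$$

Next put

$$\mu_2(c)=\mu(c)-\Gamma c=E\Big[b\int_0^{b^\top c}\{g_T(z)-g_T(0)\}\,dz\Big].\tag{4.7}$$

Near zero, $\mu_2(c)=O(|c|^2)$ and its derivative is $O(|c|)$. Since $p_m=\varphi+\tilde O(m^{-1/2})$,

$$E\{\mu_2(\bar\Delta)|m\}=E\mu_2(m^{-1/2}\Gamma^{-1}\Xi^{1/2}Z_q)+\tilde O(m^{-3/2}).$$

On the right $\mu_2$ may be replaced by $\mu$, because $Z_q$ is centered. The identity $\Gamma\bar\Delta=\mu(\bar\Delta)-\mu_2(\bar\Delta)$ now proves the expansion in (a). The unconditional bound follows because $m=N\bar f+\tilde O(N^{1/2})$.

Under the assumption of (b), $\mu^{-1}$, the cumulants of $S(c)$ and $\mathcal D(c,\xi)$ have bounded $H_{\nu+1}$, $H_{\nu+1}$ and $H_\nu$ norms, respectively, near zero. Taylor expansion of the integrand in (4.5) then gives

$$p_m(u)=\varphi(u)\sum_{j<\nu}m^{-j/2}P_j(u)+\tilde O(m^{-\nu/2}),\qquad c=\sum_{j=1}^{\nu}m^{-j/2}\tilde P_j(u)+\tilde O(m^{-(\nu+1)/2}).$$

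The polynomials $P_j$ and $\tilde P_j$ have bounded coefficients determined by the law of $(T,\epsilon^*)$. The lattice contribution from Step 2 is absorbed because $\nu\le q$. Multiplying the two expansions and integrating proves (b). ∎

**LEMMA 4.4.** *Let $a\in H_r(V)$ vanish outside $\operatorname{supp}(w)$, and let $\phi\in H_{r'}(V)$, where $r>0$ and $r'>1$. Let*

$$\mathcal LP=\int L(t)P(t)\,dt-l_0P(0)-l_1^\top\nabla P(0),$$

*with $L$ bounded. Suppose that $\mathcal L$ annihilates the polynomials of degree at most $k_0$, where $k_0\ge1$. Then, as $\delta\to0$,*

$$\int a(x)\,\mathcal L\{\phi(x+\delta\,\cdot)\}\,dx=O(\delta^u)\qquad\text{for every }u<\min(r+r',k_0+1).$$

*Proof.* We may assume $u\ge1$. Multiply $\phi$ by a smooth function that equals one on $V_0$ and has compact support in $V$. A compactly supported Hölder function belongs to every $L_2$ Sobolev space of lower order. By the Cauchy–Schwarz inequality, the Fourier transforms therefore satisfy $\int|\hat a||\hat\phi||\xi|^ud\xi<\infty$. Also

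$$|\mathcal L(e^{i\eta^\top t})|\le C\min(|\eta|^{k_0+1},1+|\eta|)\le C|\eta|^u.$$

Take $\eta=\delta\xi$ and apply Parseval's identity. ∎

**Proof of Theorem 2.1.** *Step 1: decomposition.* Write $w_i=w(X_i)$ and $z_{ij}=b_{ij}^\top\Delta_i^0$. Define

$$B_{1n}=\int wf\,(Jc^*/\delta-\nabla\theta)\,dx,\qquad B_{2n}=\delta^{-1}\int wf\,JE\bar\Delta\,dx,$$

$$A_j=\frac1{N\delta}\sum_{i\ne j}w_iJG_i^{-1}b_{ij},\qquad \xi_j=\frac1N\sum_{i\ne j}w_iJG_i^{-1}b_{ij}\zeta_j(z_{ij}),\qquad U_n=-\frac{N^{1/4}}{n^{1/2}}\sum_j\xi_j.$$

By Lemma 4.2, on an overwhelming event,

$$\hat\beta_1=\frac1{n\delta}\sum_iw_iJc^*(X_i)+\frac1n\sum_j\psi_jA_j+a_nU_n+\frac1{n\delta}\sum_iw_iJR_i.$$

Since $Jc^*/\delta-\nabla\theta=O(\delta^{p-1})$, the first term is $n^{-1}\sum w_i\nabla\theta(X_i)+B_{1n}+o_p(n^{-1/2})$.

The $z_{ij}$ are $\mathcal F$-measurable, so $E\{\zeta_j(z_{ij})|\mathcal F\}=0$. Also $E(\Delta_i^0|X_i)=0$. The last term therefore has mean $B_{2n}$. By Lemma 4.1 and (4.3), its standard deviation is

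$$\tilde O(a_nN^{-1/8}+n^{-1/2}\delta^{p/2-1})=o(a_n+n^{-1/2}),$$

because $p>2$.

*Step 2: the linear term.* Given $X_j=y$, the vector $A_j$ has variance $O(1/(N\delta^2))$ and mean

$$\frac{n-1}{n\delta}\int(wf)(y-\delta t)\,JG_\delta^{-1}b(t)\,dt,\qquad G_\delta=\int b(s)b(s)^\top\omega(y+\delta(s-t))\,ds.$$

The matrix $G_\delta$ is continuously differentiable in $\delta$ and equals $\omega(y)Q$ at $\delta=0$. Moreover,

$$\partial_\delta G_\delta^{-1}\big|_{\delta=0}=\omega(y)^{-2}Q^{-1}\Big\{\int b(s)b(s)^\top\,(t-s)^\top\nabla\omega(y)\,ds\Big\}Q^{-1}.\tag{4.8}$$

We have $\int K\,dt=0$, $\int K(t)t^\top dt=I$ and $\int\Lambda(s,t)(t-s)\,dt=0$. By the last identity, (4.8) contributes nothing to the limit. The conditional mean thus converges uniformly to $-\nabla(wf)(y)/\omega(y)$.

The $\psi_j$ are centered and independent of the covariates. Hence

$$\frac1n\sum_j\psi_jA_j=-\frac1n\sum_j\psi_j\frac{\nabla(wf)}\omega(X_j)+o_p(n^{-1/2})+O_p(a_nN^{-1/4}).$$

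This proves (2.2).

*Step 3: the limit of $U_n$.* Given $\mathcal F$, the $\xi_j$ are independent and centered. They are uniformly bounded on an overwhelming event determined by the covariates. The conditional covariance of $U_n$ is $n^{-1}\sum\Upsilon_j$, where $\Upsilon_j=N^{1/2}Var(\xi_j|\mathcal F)$.

Let $z_+$ and $z_-$ denote positive and negative parts. Condition 3 gives

$$Cov\{\zeta_j(z),\zeta_j(z')|\mathcal F\}=g_0(X_j)\Big[\frac{1\{\epsilon_j>0\}}{1-\alpha}\min(z_+,z'_+)+\frac{1\{\epsilon_j\le0\}}\alpha\min(z_-,z'_-)\Big]+O(z^2+z'^2).$$

Since $z_{ij}=\tilde O(N^{-1/2})$, it follows that $\Upsilon_j=\tilde O(1)$. By Lemma 4.1, $n^{-1}\sum\Upsilon_j-E\Upsilon_1\to0$ in probability.

Expand $\Upsilon_1$ as a double sum over $i,l\ne1$. The terms with $i=l$ contribute $\tilde O(1/N)$. For $i\ne l$, condition on $X_1=y$, $X_i=y-\delta t$, $X_l=y-\delta s$ and $\psi_1$. Apart from terms of order $N^{-1/2}$, the pair $N^{1/2}(z_{i1},z_{l1})$ is a sum of $n-3$ independent centered vectors, each of order $N^{-1/2}$. It converges in law to a centered normal pair $(Z_t,Z_s)$ with covariance function

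$$EZ_tZ_s=\alpha(1-\alpha)f(y)\,\omega(y)^{-2}\langle\Lambda_t,\Lambda_s\rangle.$$

The limit does not depend on $\psi_1$, and the second moments are bounded. Now use the identity

$$\min(z_+,z'_+)+\min(z_-,z'_-)=\tfrac12(|z|+|z'|-|z-z'|).$$

After averaging over $\psi_1$, the conditional mean of $N^{1/2}Cov\{\zeta_1(z_{i1}),\zeta_1(z_{l1})|\mathcal F\}$ converges boundedly to

$$\Big\{\frac{\alpha(1-\alpha)}{2\pi f(y)}\Big\}^{1/2}\big(\|\Lambda_t\|_2+\|\Lambda_s\|_2-\|\Lambda_t-\Lambda_s\|_2\big).$$

The limit of $E\Upsilon_1$ is the integral of this expression against $f(y)w(y)^2g_0(y)^{-2}K(t)K(s)^\top$. The first two norms drop out because $\int K=0$. So $E\Upsilon_1\to\Omega$.

The summands of $U_n$ are $O(N^{1/4}n^{-1/2})=o(1)$. By Lindeberg's theorem, $E(e^{iu^\top U_n}|\mathcal F)\to e^{-u^\top\Omega u/2}$ in probability. The $IF_i$ are $\mathcal F$-measurable, so joint convergence and independence follow.

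For positivity we use the strong negative type of separable Hilbert spaces (Lyons, 2013): if $\Pi_0$ is a nonzero finite signed measure with bounded support and total mass zero, then $\iint\|u-u'\|\,d\Pi_0(u)\,d\Pi_0(u')<0$. The map $t\mapsto\Lambda_t$ is continuous. It is also injective, because $\Lambda_t$ has support $\mathcal C-t$. For $a\ne0$, the image of $a^\top K(t)\,dt$ under this map is therefore such a measure. Hence $a^\top\Omega a>0$, and (a) is proved.

*Step 4: the smoothing bias.* Linearizing (4.2) gives

$$Jc^*(x)=\int K_x(t)\theta(x+\delta t)\,dt+O(\delta^{2p}),\qquad K_x(t)=JG(x)^{-1}b(t)\,\omega(x+\delta t).$$

By (2.1), $2p-1\ge\sigma$, so the error term contributes $O(\delta^\sigma)$ to $B_{1n}$.

Expand $\omega$ by Taylor's formula and $G^{-1}$ by a Neumann series. This gives

$$K_x(t)=K(t)+\sum_{1\le j<1+\gamma}\delta^j\sum_la_{jl}(x)P_{jl}(t)+\delta^{1+\gamma}P_{x,\delta}(t).$$

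The sums are finite, the $P_{jl}$ are fixed vector polynomials, and $P_{x,\delta}$ is bounded. Each $a_{jl}$ is a product of ratios $D^u\omega/\omega$ whose orders add up to $j$. Thus $wfa_{jl}\in H_{1+\gamma-j}(V)$.

The difference $K_x-K$ is orthogonal to all polynomials of degree at most $k$. By projecting the display onto their orthogonal complement, we may assume the same of each $P_{jl}$ and of $P_{x,\delta}$.

The last term then contributes $O(\delta^{\gamma+p})=O(\delta^\sigma)$ to $B_{1n}$. By Lemma 4.4 with $k_0=k$, the $j$th term contributes $O(\delta^u)$ for every $u<\min(p_4+\gamma,k+j)$. For the leading term, apply Lemma 4.4 componentwise to $\mathcal LP=\int KP-\nabla P(0)$, with $k_0=k^*$ and $a=wf$. After division by $\delta$, its contribution is $O(\delta^u)$ for every $u<\sigma$. This proves (b).

*Step 5: the nonlinearity bias.* In Lemma 4.3(a), replacing $m$ by $N\bar f$ costs $\tilde O(N^{-3/2})$. Replacing $r_x$ by zero changes $\Gamma$, $\Xi$ and $\lambda$ by $O(\delta^p)$. By (4.7), it changes $\mu_2(c)$ by $O(|c|\delta^p)$. The total cost of this second replacement is $O(N^{-1/2}\delta^p)$.

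Substituting $y=x+\delta t$, we obtain (2.3) with $B_n^*=\delta^{-1}\iint\Theta_N(\delta;y,t)\,dt\,dy$, where

$$\Theta_N(\delta;y,t)=(wf)(y-\delta t)\,JG_\delta^{-1}b\,\big\{(\tfrac12-\alpha)\,\omega(y)\,b^\top G_\delta^{-1}b-f(y)\Phi_N(v,y)\big\}.\tag{4.9}$$

Here $b=b(t)$, and

$$v^2=\alpha(1-\alpha)\,b^\top G_\delta^{-1}\tilde G_\delta G_\delta^{-1}b,\qquad \Phi_N(v,y)=N\{EF(N^{-1/2}vZ\,|\,y)-\alpha\}.$$

The variable $Z$ is standard normal, and $\tilde G_\delta$ is $G_\delta$ with $f$ in place of $\omega$. Note that $v$ is bounded away from zero and infinity.

For later use, observe that the last term of (2.3) is absent in two cases. One is $\theta=0$, for then $r_x=0$. The other is that each $g(\cdot|x)$ is constant on $[-e_0,e_0]$, for then $\mu_2$ vanishes near zero and $\Gamma$ and $\lambda$ do not involve $r_x$.

The quantity $\Phi_N(v,y)$ is the integral of

$$N\{F(N^{-1/2}z|y)-\alpha-g_0(y)N^{-1/2}z\}$$

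against the $N(0,v^2)$ density in $z$. This function is bounded by $Cz^2$. Differentiating the normal density shows that $\Phi_N$ and $\partial_v\Phi_N$ are uniformly bounded. Hence, with $N$ held fixed, $\Theta_N$ has a uniformly bounded derivative in $\delta$. At $\delta=0$ it is odd in $t$ and integrates to zero. So $B_n^*=O(1)$.

If $g_1$ exists, dominated convergence gives $\Phi_N\to g_1(y)v^2/2$ and $\partial_v\Phi_N\to g_1(y)v$, locally uniformly in $v$. The limit of $B_n^*$ is then found by inserting this limit in (4.9), differentiating at $\delta=0$ and integrating.

By (4.8) and the symmetries of the cube, integration in $t$ turns the first term in braces into $(\frac12-\alpha)A/\omega$. It turns the second into

$$-\frac{\alpha(1-\alpha)g_1f^2}{2\omega^3}\big\{(L_2+2L_3)\,wf\,\nabla\log\omega-L_3\,w\nabla f-L_1\nabla(wf)\big\}.$$

Their sum is the integrand of $B$. This proves (c). ∎

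**Proof of Theorem 2.2.** Suppose first that $\kappa\le1/(d+4)$, so that $N^{-1/2}=O(\delta^2)$. If $\gamma\le1$, then $p+1\ge\sigma$. If $\gamma\le p_4-2$, then $2p-2\ge\sigma$. The two remainders in (2.3) therefore satisfy

$$N^{-3/2}\delta^{-1}=O(N^{-5/4}),\qquad N^{-1/2}\delta^{p-1}=O\{\delta^\sigma+(\delta^\sigma/N)^{1/2}\}.\tag{4.10}$$

In the range of (a), each of $a_n$, $1/N$ and $\delta^{\sigma'}$ is $o(n^{-1/2})$ when $\sigma'$ is close to $\sigma$. So (a) follows from Theorem 2.1.

In (b) we have $n^{-1/2}=O(a_n)$. If (1.1) held, $U_n$ plus a nonrandom sequence would tend to zero in probability. This contradicts Theorem 2.1(a).

In view of (b), two cases remain in (c).

*Case 1: $1/(2d)\le\kappa<1/(d+4)$.* Take $\theta=0$, and let $f$ equal a constant $f_0$ on $V$. Choose a smooth compactly supported function $u$ with $I_0=\int u\,\partial_1w\,dy\ne0$. For $y\in V$ and $|e|\le e_0$, let

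$$F(e|y)=\alpha+e+u(y)\operatorname{Re}(z_0|e|^z),\qquad z_0\in\{1,i\},\quad 2\le\operatorname{Re}z<\tfrac52.$$

For small $e_0$ this extends to a conditional law that satisfies Condition 3, with $g_0=1$.

Now $B_{1n}=0$ and $G_\delta=\tilde G_\delta=f_0Q$, so $v(t)^2=\alpha(1-\alpha)\Lambda(t,t)/f_0$. The first term in (4.9) integrates to zero by oddness. Up to an exponentially small error,

$$\Phi_N(v,y)=u(y)\operatorname{Re}\big(z_0N^{1-z/2}v^zE|Z|^z\big).$$

Expand $w(y-\delta t)$ to first order. By (4.10) and the observation in Step 5, the first coordinate of $B_{2n}$ is

$$f_0I_0\operatorname{Re}\{z_0N^{-z/2}\mathcal H(z)\}+o(N^{-\operatorname{Re}z/2}),\qquad \mathcal H(z)=E|Z|^z\int t_1K_1(t)v(t)^zdt.$$

The function $\mathcal H$ is analytic for $\operatorname{Re}z>-1$, and $\mathcal H(0)=1$. Its zeros are therefore isolated.

If $\kappa>1/(2d)$, take $z_0=1$ and a real $z>2$ with $\mathcal H(z)\ne0$, so close to $2$ that $n^{1/2}N^{-z/2}\to\infty$. Then $n^{1/2}|B_{2n}|\to\infty$.

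If $\kappa=1/(2d)$, take $z$ with $\operatorname{Re}z=2$ and $\mathcal H(z)\ne0$. The modulus of $n^{1/2}N^{-z/2}\mathcal H(z)$ is bounded away from zero, so its real and imaginary parts cannot both tend to zero. For at least one choice of $z_0$, $n^{1/2}B_{2n}$ does not tend to zero.

In both situations (1.1) fails, by (2.2).

*Case 2: $\kappa<\min\{\kappa_0,1/(2\sigma)\}$.* Let $f$ be bounded away from zero on $V$. Given $X=x\in V$, let $\epsilon$ be uniform on $[-\alpha f(x),(1-\alpha)f(x)]$. Then $\omega=1$, and $B_{2n}=o(n^{-1/2})$ by the observation in Step 5. Equation (4.2) is now linear, and the first coordinate of $B_{1n}$ is exactly

$$\mathcal B_n(f,\theta)=\int wf\Big\{\delta^{-1}\int K_1(t)\theta(x+\delta t)\,dt-\partial_1\theta(x)\Big\}dx.$$

This is a bounded bilinear form on $H_{1+\gamma}(V)\times H_{p_4}(V)$. We bound its norm from below with two test pairs.

First take $(w,x_1^{k^*+1})$. The projection of $t_1^{k^*+1}$ onto the polynomials of degree at most $k$ differs from $t_1^{k^*+1}$ by the monic Legendre polynomial of odd degree $k^*+1$. That polynomial has a simple zero at the origin. So $\int K_1(t)t_1^{k^*+1}dt\ne0$, and $|\mathcal B_n|\asymp\delta^{k^*}$ at this pair.

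Next fix $a>\int|K_1|$ and take $(w\cos(ax_1/\delta),\ \sin(ax_1/\delta))$. The norms of these functions are $O(\delta^{-1-\gamma})$ and $O(\delta^{-p_4})$. At this pair,

$$|\mathcal B_n|=\delta^{-1}\Big|\int K_1(t)\sin(at_1)\,dt-a\Big|\int w^2\cos^2(ax_1/\delta)\,dx\asymp\delta^{-1}.$$

Together the two pairs give $\|\mathcal B_n\|\ge\delta^\sigma/C$, so $n^{1/2}\|\mathcal B_n\|\to\infty$. Apply the uniform boundedness principle in each argument. It yields a fixed pair $(f,\theta)$ for which $n^{1/2}\mathcal B_n(f,\theta)$ is unbounded. By writing $f=(f+C)-C$ and normalizing one of the two parts, we can take $f$ to be a density bounded away from zero on $V$. For the resulting law, (1.1) fails.

Finally, $\sigma>\max(d,2+d/2)$ is equivalent to $1/(2\sigma)<\kappa_0$. When it holds, (a) supplies an exponent. When it does not, every $\kappa\in(0,1/d)$ falls under (b) or (c). ∎

**Proof of Theorem 2.3.** Apply (2.2) to each of the finitely many blocks. The linear terms add up to $n^{-1}\sum IF_i$. The terms $a_nU_n$ and $B_{1n}$ are $o_p(n^{-1/2})$ in each block. It remains to combine the nonlinearity biases.

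In a block of size $n'=n/l+O(1)$, the count $m$ is binomial with mean $\bar m=(n'-1)\delta^d\bar f$. Its central moment of order $r$ is a polynomial in $\bar m$ of degree at most $r/2$. The coefficients are bounded and depend only on $\delta^d\bar f$.

Since $\nu\le q$, Lemma 4.3(b) applies. Expand each power $m^{-j/2}$ about $\bar m$, take expectations and integrate in $x$. The nonlinearity bias of the block is then

$$\delta^{-1}\sum_{j=1}^\nu C_j'(\delta)(l/N)^{j/2}+\tilde O\big(\delta^{-1}N^{-(\nu+1)/2}\big)+O\big(n^{-1}\delta^{-1}N^{-1/2}\big).$$

The $C_j'$ are bounded and do not depend on the block. The last term comes from replacing $n'-1$ by $n/l$, and it is $o(n^{-1/2})$.

The weights $\pi_l$ cancel the sum. The middle term is $o(n^{-1/2})$ because

$$\frac{(1-\kappa d)(\nu+1)}2-\kappa>\frac{2\nu+1}{d+4}\ge\frac12.\qquad∎$$

**Proof of Theorem 2.4.** The ranges (2.4) force $k\ge1$ and $p_4>3/2$. Write $\ell=\nabla f/f$ and $a=\nabla w+w\ell$, with a subscript $i$ for evaluation at $X_i$. Let $\hat a_i$ be the expression in braces in the definition of $\hat\beta_2$. Put $\eta_n=h^{p_4}+(nh^d)^{-1/2}$.

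For $X_i\in\operatorname{supp}(w)$, Taylor's formula and Bernstein's inequality give $\hat f_i-f_i=\tilde O(\eta_n)$ and $\nabla\hat f_i-\nabla f_i=\tilde O(\eta_n/h)$. By (2.4), $\eta_n^2/h=O(n^{-1/2-c})$ for some $c>0$. Since $\tau<1/4$, this implies $\eta_n/h=O(n^{-1/8})$. Hence

$$\hat a_i-a_i=w_i\frac{\nabla\hat f_i-\ell_i\hat f_i}{f_i}+\tilde O(n^{-1/2-c})=\tilde O(n^{-1/8}).\tag{4.11}$$

By (2.4), $\delta^p$ and $1/N$ are also $O(n^{-1/2-c})$, after $c$ is decreased if necessary. Lemma 4.2 gives

$$\iota^\top\hat c_i-\theta_i=\iota^\top\Delta_i^0+R_i'+O(\delta^p),\qquad R_i'=\iota^\top(\bar\Delta_i-\Delta_i^0)=\tilde O(N^{-3/4}).$$

By (4.11), $n^{-1}\sum(\hat a_i-a_i)R_i'=o_p(n^{-1/2})$. The average $n^{-1}\sum a_iR_i'$ has mean $O(1/N)$ by Lemma 4.3(a), and variance $\tilde O(\delta^dN^{-3/2})=o(1/n)$ by Lemma 4.1. So it too is $o_p(n^{-1/2})$.

Next,

$$\frac1n\sum_i\hat a_i\,\iota^\top\Delta_i^0=\frac1n\sum_j\psi_jA_j',\qquad A_j'=N^{-1}\sum_{i\ne j}\hat a_i\,\iota^\top G_i^{-1}b_{ij}.$$

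The $A_j'$ depend only on the covariates. We have $\int\iota^\top Q^{-1}b\,dt=1$. Together with (4.11), Bernstein's inequality and continuity, this gives $\max_j|A_j'-(af/\omega)(X_j)|=o_p(1)$. Conditioning on the covariates, we obtain

$$\hat\beta_2=-\frac1n\sum_j\psi_j\frac{\nabla(wf)}\omega(X_j)-\frac1n\sum_i\theta_ia_i+\frac1{n(n-1)}\sum_{i\ne j}\mathcal K(X_i,X_j)+o_p(n^{-1/2}),\tag{4.12}$$

where

$$\mathcal K(x,x')=-\frac{\theta w}f(x)\Big\{h^{-d-1}W^{(1)}\Big(\frac{x'-x}h\Big)-\ell(x)h^{-d}W\Big(\frac{x'-x}h\Big)\Big\}.$$

To bound $E\mathcal K$, apply Lemma 4.4 twice, with $\phi=f$ and with $h$ in place of $\delta$. First pair $\theta w$ with the functional $\int W^{(1)}P-\nabla P(0)$, and then pair $\theta w\ell$ with $\int WP-P(0)$. This gives $E\mathcal K=O(h^u)$ for every $u<\min(2p_4-1,k')$. Hence $E\mathcal K=o(n^{-1/2})$.

In the Hoeffding decomposition of the U-statistic, the degenerate part has variance $O(n^{-2}h^{-d-2})=o(1/n)$. Moreover, $E\mathcal K(x,X)\to0$ and $E\mathcal K(X,x)\to\{\nabla(\theta w)+\theta w\ell\}(x)$, uniformly in $x$. The last function has mean $\int\nabla(\theta wf)\,dx=0$. So the U-statistic equals

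$$\frac1n\sum_i\{\nabla(\theta w)+\theta w\ell\}(X_i)+o_p(n^{-1/2}).$$

Since $\nabla(\theta w)+\theta w\ell-\theta a=w\nabla\theta$, (4.12) reduces to (1.1). ∎
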